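# On the optimality of the convex formulation for slicing floorplans with symmetry constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Layout for analog circuits; Slicing floorplan; Symmetry constraints; Variant selection; Hardness of approximation

## Abstract

The approximation threshold of variant selection on a given floorplan with symmetry constraints is determined for every fixed device library. It is a number $\kappa\in[1,4]$ that measures how far the shape regions of the devices are from being convex. For every $\varepsilon>0$, rounding a convex formulation gives, in polynomial time, a layout whose area is at most $\kappa+\varepsilon$ times the minimum. This holds for slicing and non-slicing floorplans. Every constant factor below $\kappa$ is NP-hard to achieve, even on slicing floorplans with one symmetry axis, provided that the two halves may be sliced differently. Thus, unless P = NP, the minimum area of these floorplans can be approximated arbitrarily well in polynomial time if and only if all shape regions are convex. The threshold is $16/9$ for rotatable $1\times2$ blocks, and it is $4$ when the variant lists are part of the input.

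## 1. Introduction

An analog device usually has several layouts, called variants, which differ in a parameter such as the number of fingers. Once a floorplan is fixed, one variant must be selected for each block so that the area is small and the analog constraints hold. Layout-aware synthesis repeats this selection at every sizing step. It is therefore important to know what a fast method can guarantee.

Without analog constraints, slicing floorplans are optimized exactly by shape functions [1,2]. Exact optimization is NP-hard for general floorplans [2] and for hierarchical ones [3]. These hardness results do not exclude near-optimal solutions.

Unutulmaz, Dündar and Fernández proposed convex device models as a way of handling symmetry without enumerating the variants [4,5]. In [5], they showed that convexity of the block areas passes to the area of a compact slicing floorplan, including mirror-symmetric combinations. Discrete variants were recovered by branch and bound, and continuous optimization was suggested as a faster, near-optimal alternative. This leaves two questions. How much area can be lost between the convex model and the real variants? Can any other efficient method lose less? Both are answered here, in the worst case, for every library.

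A *type* $T$ is a nonempty compact subset of $(0,\infty)^2$. Its elements are the (width, height) pairs of the variants of a device, so finite lists and continuous families are both allowed. A *library* is a finite nonempty set of types. Points are compared coordinatewise. The *shape region* $S_T=T+[0,\infty)^2$ consists of the boxes that can hold some variant of $T$.

A *floorplan* consists of blocks, each with a type, and constraints "$i$ is left of $j$" or "$i$ is below $j$", at least one for each pair of blocks. In a *horizontal combination* of several parts, every block of an earlier part is left of every block of a later part. A *vertical combination* is defined likewise, from bottom to top. A floorplan is *slicing* if it is built from single blocks by such combinations.

A *layout within* $w\times h$ gives each block $i$ a variant $(w_i,h_i)$ and a center $(x_i,y_i)$ such that

$$\frac{w_i}{2}\le x_i\le w-\frac{w_i}{2},\qquad x_i+\frac{w_i}{2}+d_{ij}\le x_j-\frac{w_j}{2}\quad\text{if $i$ is left of $j$},\tag{1}$$

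and such that the corresponding vertical inequalities hold. Its area is $wh$. The given rational gaps $d_{ij}\ge0$ express proximity constraints. Two blocks of the same type form a *symmetric pair* about a vertical axis $x=\xi$ if

$$(w_i,h_i)=(w_j,h_j),\qquad y_i=y_j,\qquad x_i+x_j=2\xi.\tag{2}$$

The position $\xi$ is free, several pairs may share an axis, and $i=j$ is allowed. Horizontal axes are treated in the same way. A *matched pair* has to satisfy only the first equation of (2). Every instance is assumed to have a layout.

A pair $(\alpha,\beta)$ is called *admissible* for a library if

$$(\alpha p,\beta q)\in S_T\quad\text{for every type $T$ and every }(p,q)\in\operatorname{conv}T.\tag{3}$$

The *convexity defect* of the library is

$$\kappa=\min\{\alpha\beta:\ (\alpha,\beta)\text{ is admissible}\}.\tag{4}$$

Although $\kappa$ depends only on the individual devices, it determines the approximability of the whole layout. For every fixed library, the following is proved:

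- The minimum area can be approximated within $\kappa+\varepsilon$ in polynomial time, on any floorplan with the above constraints.
- Every constant factor below $\kappa$ is NP-hard to achieve on slicing floorplans with one symmetry axis. This remains true when the layout to be matched has an arbitrarily small fraction of dead space.

In the second result, the two halves of the layout are mirror images, but their slicing trees differ. If the trees are also mirror images, it is enough to apply shape functions to one half. The same threshold is proved for slicing floorplans in which each symmetric pair has its own axis, and for those with matched pairs only.

The first result uses familiar ideas. Linear programming was applied to symmetric placement in [6], and the averaging argument behind $\kappa\le4$ is known from time–cost tradeoff problems [7]. The main contribution is the second result. No constant-factor inapproximability result appears to have been known for variant selection. The proof shows that one axis allows a slicing floorplan to simulate arbitrary systems of width and height sums. The construction overlays rows and columns, as in table layout [8], and uses two-point sampling [9]. It is combined with a hardness theorem of Guruswami and Lee [10]. The conclusion resembles Raghavendra's optimality theorem for semidefinite relaxations [11], but it does not need the Unique Games Conjecture.

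The convex formulation is rounded in Section 2. The simulation is constructed in Section 3, and the lower bounds are derived in Section 4. Explicit thresholds are computed in Section 5. Section 6 concludes the paper.

## 2. Rounding of the convex formulation

The basic properties of (3) are established first.

**Theorem 1.** *The set of admissible pairs is closed, lies in $[1,\infty)^2$ and contains $(2,2)$. Any pair above an admissible pair is admissible. Hence the minimum in (4) exists and $1\le\kappa\le4$. Moreover, $\kappa=1$ if and only if every shape region is convex.*

**Proof.** Each $S_T$ is closed and contains every point above any of its points. The set of admissible pairs inherits both properties. Applying (3) to a variant of least width gives $\alpha\ge1$, and similarly $\beta\ge1$.

Let $(p,q)$ be a convex combination of variants $(w_t,h_t)$. The same combination of the numbers $w_t/p+h_t/q$ equals $2$. One of these numbers is therefore at most $2$, and its variant is at most $(2p,2q)$. Thus $(2,2)$ is admissible.

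Finally, $\kappa=1$ means that $\operatorname{conv}T\subseteq S_T$ for every $T$. Since $\operatorname{conv}S_T=\operatorname{conv}T+[0,\infty)^2$, this is equivalent to the convexity of every $S_T$. □

The *convex formulation* of an instance is obtained by allowing $(w_i,h_i)$ to range over the convex hull of the type of block $i$. For finite types, it is a linear program.

**Theorem 2.** *Fix a library, an admissible pair $(\alpha,\beta)$ and $\varepsilon>0$. For any floorplan with symmetry, matching and proximity constraints, the following can be found in polynomial time:*

*(a) a layout within $(1+\varepsilon)\alpha w\times(1+\varepsilon)\beta h$, given rational $w,h$ for which a layout within $w\times h$ exists;*

*(b) a layout whose area is at most $(1+\varepsilon)\alpha\beta$ times the minimum.*

*If the types are finite lists of rational variants and $\alpha,\beta$ are rational, the lists may be part of the input, and (a) holds with $\varepsilon=0$.*

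**Proof.** Consider first the finite rational case, and take any solution of the linear program. Multiply $w$, all $x_i$ and the positions of the vertical axes by $\alpha$. Multiply $h$, all $y_i$ and the positions of the horizontal axes by $\beta$. Give block $i$ the first listed variant that is at most $(\alpha w_i,\beta h_i)$. Such a variant exists by (3).

Paired blocks receive the same variant, and the other equations in (2) are preserved by scaling. The inequalities (1) and their vertical counterparts are preserved because $\alpha,\beta\ge1$ and the gaps are nonnegative. This proves (a) with $\varepsilon=0$.

For (b), take $\varepsilon$ rational. Solving the program with $w,h$ free and rounding gives a layout whose area $A$ has polynomially many digits. If $\mu$ is the smallest dimension of a variant, the width $w^\circ$ of an optimal layout lies in $[\mu,A/\mu]$. For each $w=\mu(1+\varepsilon)^t\le(1+\varepsilon)A/\mu$, with $t=0,1,\dots$, minimize $h$ in the linear program and round the solution, if there is one. One of these polynomially many widths lies in $[w^\circ,(1+\varepsilon)w^\circ]$, and its value of $h$ is at most the height of the optimal layout. The best rounded layout therefore satisfies (b).

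Now consider a general fixed library, and let $\delta>0$. By compactness, each type has a finite subset such that every variant $z$ satisfies $z'\le(1+\delta)z$ for some $z'$ in the subset. Replace each $z'$ by a rational point between $z'$ and $(1+\delta)z'$. This gives a finite rational library with three properties:

- An original layout, scaled by $(1+\delta)^2$, yields a layout for the new library.
- A layout for the new library yields an original layout when each block is shrunk about its center.
- Every pair at least $(1+\delta)^2(\alpha,\beta)$ is admissible for the new library.

For the last property, note that each point of a new convex hull lies above a point of the original hull. The finite case, applied with a sufficiently small $\delta$, completes the proof. □

## 3. Slicing floorplans with one symmetry axis

A *selection system* consists of variables, each with a type, together with $M$ *width lists* $C_0,\dots,C_{M-1}$ and $M$ *height lists* $D_0,\dots,D_{M-1}$. A list is a nonempty sequence of variables, and repetitions are allowed. Every variable occurs in at least one list of each kind. An *assignment* $\sigma$ gives each variable $v$ a variant $(w_v,h_v)$ of its type. Counting repetitions, define

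$$W(\sigma)=\max_c\sum_{v\in C_c}w_v,\qquad H(\sigma)=\max_c\sum_{v\in D_c}h_v.\tag{5}$$

In this section, any such system is converted into a slicing floorplan. The difficulty is that (5) takes a maximum, whereas the widths of adjacent columns add up. If each column represented one list, a single wide list would hardly affect the total width. The lists are therefore redistributed among the columns many times.

Fix a rational $\delta\in(0,1/2)$, and let $P$ be the smallest prime such that

$$P>256M^2/\delta^3.\tag{6}$$

Let $G$ be the set of permutations $t\mapsto(at+b)\bmod P$ of $\{0,\dots,P-1\}$, where $a\not\equiv0\pmod P$. Fix an order on $G$, and put $N=P|G|$ and $\lambda_g(t)=g(t)\bmod M$. For each $g\in G$, the function $\lambda_g$ takes each of its $M$ values at least $P/(2M)$ times and at most $2P/M$ times.

There are $N$ *columns* $(f,i)$ and $N$ *rows* $(g,j)$, where $f,g\in G$ and $0\le i,j<P$. The columns $(f,\cdot)$ and the rows $(g,\cdot)$ form the *tile* $(f,g)$. In this tile,

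$$\text{column }(f,i)\text{ carries }C_{\lambda_g(i)},\qquad\text{row }(g,j)\text{ carries }D_{\lambda_f(j)}.\tag{7}$$

**Theorem 3.** *Suppose that at least $\delta N/2$ columns and at least $\delta N/2$ rows are marked. Then there is a tile in which every width list is carried by a marked column and every height list is carried by a marked row.*

**Proof.** Call $f$ *column-rich* if at least $\delta P/4$ of the columns $(f,i)$ are marked. The other elements of $G$ account for at most $\delta N/4$ marked columns. Hence at least a fraction $\delta/4$ of $G$ is column-rich. Row-rich elements are defined likewise and obey the same bound.

Fix a column-rich $f$ and an index $c$, and choose $g$ uniformly from $G$. Let $Z$ count the marked columns $(f,i)$ with $\lambda_g(i)=c$. For $i\ne i'$, the pair $(g(i),g(i'))$ is uniform over the pairs of distinct values. Suppose that $m$ of the $P$ values are congruent to $c$ modulo $M$. Then each indicator in $Z$ has mean $m/P$, and the product of two different indicators has mean

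$$\frac{m(m-1)}{P(P-1)}\le\Big(\frac mP\Big)^2.$$

It follows that $\operatorname{Var}Z\le\mathbb EZ$ and $\mathbb EZ\ge\delta P/(8M)$. Chebyshev's inequality gives $\Pr[Z=0]\le8M/(\delta P)$. By (6), the probability that the marked columns of the tile $(f,g)$ miss some width list is at most

$$8M^2/(\delta P)<\delta^2/32.\tag{8}$$

The same bound holds for the height lists when $g$ is row-rich and $f$ is random.

Now choose $f$ and $g$ independently. With probability at least $\delta^2/16$, $f$ is column-rich and $g$ is row-rich. By (8), the part of this event in which a list is missed has probability less than $\delta^2/16$. Thus the required tile exists. □

A *site* is a tuple $(f,i,r;g,j,s)$ such that entry $r$ of $C_{\lambda_g(i)}$ and entry $s$ of $D_{\lambda_f(j)}$ are the same variable. Each site has a left block and a right block, both of the type of that variable. These two blocks form a symmetric pair. All pairs share one vertical axis, and all gaps are zero.

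With tuples ordered lexicographically, the left blocks are combined as follows.

1. A *stack* is the vertical combination of the blocks with the same $(f,i,g,r)$, ordered by $(j,s)$.
2. A *segment* is the horizontal combination of the stacks with the same $(f,i,g)$, ordered by $r$.
3. Column $(f,i)$ is the vertical combination of its segments, ordered by $g$.
4. $F_L$ is the horizontal combination of the columns, ordered by $(f,i)$.

The right blocks are combined in the transposed way, with all horizontal orders running from right to left.

1. A *shelf* is the horizontal combination of the blocks with the same $(g,j,f,s)$, ordered by $(i,r)$.
2. A *segment* is the vertical combination of the shelves with the same $(g,j,f)$, ordered by $s$.
3. Row $(g,j)$ is the horizontal combination of its segments, ordered by $f$.
4. $F_R$ is the vertical combination of the rows, ordered by $(g,j)$.

Every list is carried in every tile, so no stack or shelf is empty. Let $F$ be the horizontal combination of $F_L$ and $F_R$. It is a slicing floorplan, and for fixed $\delta$ it is constructed in polynomial time.

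**Theorem 4.** *The floorplan $F$ has the following properties.*

*(a) If $W(\sigma)\le W$ and $H(\sigma)\le H$, then $F$ has a layout within $2NW\times NH$ in which each block takes the variant that $\sigma$ gives to its variable.*

*(b) If $F$ has a layout within $w\times h$, then some assignment $\sigma$ satisfies*

$$W(\sigma)\le(1+\delta)\frac{w}{2N},\qquad H(\sigma)\le(1+\delta)\frac hN.\tag{9}$$

**Proof.** (a) Number the columns $0,\dots,N-1$ in order, and give column number $t$ the interval $[tW,(t+1)W]$. In each tile, give the entries of the list carried by this column consecutive subintervals, whose lengths are their widths under $\sigma$. They fit because $W(\sigma)\le W$. Treat the rows in the same way, using heights and intervals of length $H$.

Place the left block of a site on the product of the intervals of its entries $r$ and $s$. Both entries are the same variable, so this rectangle has the dimensions of its variant.

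Blocks of different columns are horizontally ordered by $(f,i)$. Within a column, blocks with different $g$ lie in different rows and are vertically ordered by $g$. Within a segment, blocks with different $r$ are horizontally ordered by $r$. Within a stack, the blocks are vertically ordered by $(j,s)$. Thus all constraints of $F_L$ hold.

Exchanging the two directions in this argument shows that the same rectangles satisfy the constraints of $F_R$, if its horizontal orders are read from left to right. Their reflections in the line $x=NW$ can therefore serve as the right blocks. This gives the required symmetric layout.

(b) The dimensions of a part will mean those of its bounding box. Let $w_L$ be the width of $F_L$. Every left block is left of its mirror image, so $w_L\le w/2$.

The column widths add up to at most $w_L$. Mark each column of width at most $(1+\delta)w_L/N$. Fewer than $N/(1+\delta)$ columns are unmarked, so at least $\delta N/2$ are marked. Likewise, mark each row of height at most $(1+\delta)h/N$. Fix a tile given by Theorem 3.

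For each variable $v$, choose a narrowest stack of $v$ among the marked columns of this tile. Also choose a shelf of $v$ of least height among its marked rows. The chosen stack $(f,i,g,r)$ and shelf $(g,j,f,s)$ determine a site. Its left block lies in the stack, its right block lies in the shelf, and both have the same variant. Let $\sigma$ assign this variant to $v$.

Then $w_v$ is at most the width of every stack of $v$ in the marked columns of the tile. Each list $C_c$ is carried by one of these columns, and the stacks of the corresponding segment lie side by side. Hence

$$\sum_{v\in C_c}w_v\le(1+\delta)\frac{w_L}{N},\qquad\text{and similarly}\qquad\sum_{v\in D_c}h_v\le(1+\delta)\frac hN.\tag{10}$$

Together with $w_L\le w/2$, this proves (9). □

Of the symmetry constraints, the derivation of (10) uses only the equality of the two variants at each site. This observation is needed in Theorem 7.

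## 4. Optimality of the convex formulation

The lower bounds rely on one external result. It is a weak form of a theorem of Guruswami and Lee [10]; see also [12].

> *Let $k\ge2$ be even and let $Q\ge2$. Given a hypergraph whose edges have $Qk$ vertices each, it is NP-hard to distinguish between the following cases. (Yes) There is a $k$-coloring of the vertices in which every edge contains every color at least $Q-1$ times. (No) Every $2$-coloring of the vertices has a monochromatic edge.*

**Theorem 5.** *Fix a library and $\varepsilon>0$. In polynomial time, a Boolean formula can be converted into rational numbers $w^*,h^*$ and a slicing floorplan over the library, with all blocks in symmetric pairs about one vertical axis, such that the following holds.*

*(a) If the formula is satisfiable, there is a layout within $w^*\times h^*$ whose blocks have total area at least $(1-\varepsilon)w^*h^*$.*

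*(b) If it is not satisfiable, then for every layout within $w\times h$ the pair*

$$(1+\varepsilon)\Big(\frac{w}{w^*},\frac{h}{h^*}\Big)\tag{11}$$

*is admissible.*

**Proof.** Let $\delta\in(0,1/2)$ be a small rational number.

*Constants.* For a type $T$, consider the open sets $\{z:\ z'<(1+\delta)z\}$, where $z'$ is a convex combination of variants with rational coefficients. They cover the compact set $\operatorname{conv}T$. Hence each type has finitely many such combinations, called *test points*, for which

$$\text{every }z\in\operatorname{conv}T\text{ has a test point }z'\text{ of $T$ with }z'\le(1+\delta)z.\tag{12}$$

Let $k$ be an even common denominator of all the coefficients. Each test point is then the average of $k$ variants, not necessarily distinct. Let $\nu$ be the largest dimension of a variant. Choose integers $Q\ge k/\delta$ and $R\ge\nu/\delta$, and put $\Lambda=QkR$. These numbers depend only on the library and on $\delta$.

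*Construction.* Convert the formula into a hypergraph by the quoted result, and discard isolated vertices. For each test point $\pi=(p,q)$ of each type $T$, and for each vertex $u$, introduce a variable $(\pi,u)$ of type $T$. Test points of different types are regarded as distinct.

For each $\pi$ and each edge $e$, introduce two *edge lists*. The width list contains each $(\pi,u)$ with $u\in e$ exactly $\lceil R/p\rceil$ times. The height list contains each of these variables exactly $\lceil R/q\rceil$ times. By the choice of $R$,

$$R\le\lceil R/p\rceil\,p\le(1+\delta)R,\qquad R\le\lceil R/q\rceil\,q\le(1+\delta)R.\tag{13}$$

Introduce also one *filler* variable of any type, and fix one of its variants $(w_0,h_0)$. A filler width list repeats this variable $\lceil\Lambda/w_0\rceil$ times, and a filler height list repeats it $\lceil\Lambda/h_0\rceil$ times. Add equally many of each, until the edge lists are at most a fraction $\delta$ of the $M$ lists of each kind.

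Let $F$ be the floorplan of Section 3 for this system, and put

$$h^*=(1+\delta)^2N\Lambda,\qquad w^*=2h^*.\tag{14}$$

In every tile, at most $\delta M\cdot2P/M=2\delta P$ columns carry edge lists. The same holds for the rows.

*Proof of (a).* Take the coloring of the Yes case. Each color occurs at most $Q+k-1\le(1+\delta)Q$ times in an edge. If $u$ has color $t$, assign to $(\pi,u)$ the $t$-th of the $k$ variants whose average is $\pi$. By (13), the width list of $\pi$ and $e$ has sum at most

$$\lceil R/p\rceil\cdot(1+\delta)Q\cdot kp\le(1+\delta)^2\Lambda.\tag{15}$$

The same bound holds for its height list. Assign $(w_0,h_0)$ to the filler variable. The sums of its lists lie between $\Lambda$ and $(1+\delta)\Lambda$. Theorem 4(a) now gives a layout within $w^*\times h^*$.

There are at least $(1-2\delta)^2N^2$ pairs of a column and a row that both carry filler lists in their common tile. Each such pair contributes left blocks of total area at least $\Lambda^2$, and right blocks of the same area. Thus the blocks cover at least a fraction $(1-2\delta)^2/(1+\delta)^4$ of the outline. This is at least $1-\varepsilon$ when $\delta$ is small.

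*Proof of (b).* Let $\sigma$ be obtained from the layout by Theorem 4(b). Let $\alpha\Lambda$ and $\beta\Lambda$ be the largest width sum and the largest height sum of an edge list. By (9) and (14),

$$\alpha\le(1+\delta)^3\,w/w^*,\qquad\beta\le(1+\delta)^3\,h/h^*.\tag{16}$$

Suppose that $(\alpha p,\beta q)\notin S_T$ for some test point $\pi=(p,q)$ of a type $T$. Then every variant of $T$ has width greater than $\alpha p$ or height greater than $\beta q$. Color a vertex $u$ red if the variant of $(\pi,u)$ has width greater than $\alpha p$, and blue otherwise. In the No case, some edge $e$ is monochromatic. If it is red, the width list of $\pi$ and $e$ has sum greater than

$$\lceil R/p\rceil\cdot Qk\cdot\alpha p\ge\alpha\Lambda.$$

If it is blue, the corresponding height list has sum greater than $\beta\Lambda$. Either case contradicts the definition of $\alpha$ and $\beta$.

Therefore $(\alpha p,\beta q)\in S_T$ for every test point. By (12), the pair $(1+\delta)(\alpha,\beta)$ is admissible. By (16), so is the pair (11), provided that $(1+\delta)^4\le1+\varepsilon$. □

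The two directions can now be combined.

**Theorem 6.** *Fix a library with convexity defect $\kappa$. For slicing floorplans whose blocks form symmetric pairs about one vertical axis, where the two halves may be sliced differently, the following holds.*

*(a) The minimum area can be approximated in polynomial time within any constant $\gamma>\kappa$. Approximating it within any constant $\gamma$ with $1\le\gamma<\kappa$ is NP-hard.*

*(b) If $\alpha,\beta\ge1$ and $(\alpha,\beta)$ is not admissible, it is NP-hard to distinguish floorplans that have a layout within a given $w\times h$ from those that have none within $\alpha w\times\beta h$.*

*(c) If $\mathrm P\ne\mathrm{NP}$, the minimum area can be approximated in polynomial time within every constant greater than $1$ if and only if every shape region is convex.*

**Proof.** The algorithm in (a) is given by Theorem 2(b). In Theorem 5, the minimum area is at most $w^*h^*$ for a satisfiable formula. By (4) and (11), it is at least $\kappa w^*h^*/(1+\varepsilon)^2$ otherwise. Choosing $\varepsilon$ with $(1+\varepsilon)^2\gamma<\kappa$ proves the hardness in (a).

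For (b), the set of admissible pairs is closed, so $(1+\varepsilon)(\alpha,\beta)$ is not admissible for some $\varepsilon>0$. With this $\varepsilon$, Theorem 5(b) excludes every layout within $\alpha w^*\times\beta h^*$.

Part (c) follows from (a) and Theorem 1. □

By Theorem 6(b), the fixed-outline guarantee of Theorem 2(a) is also the best possible, up to $\varepsilon$. The next theorem shows that the shared axis can be replaced by other constraints.

**Theorem 7.** *Theorems 5 and 6 also hold for each of the following classes:*

*(i) slicing floorplans whose only analog constraints are disjoint matched pairs;*

*(ii) slicing floorplans whose only analog constraints are disjoint symmetric pairs, each with its own vertical axis;*

*(iii) floorplans without analog constraints, in which two blocks may be constrained both horizontally and vertically.*

**Proof.** Theorem 2 covers all three classes, so only Theorem 5 has to be adapted.

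For (i) and (ii), use the same floorplan with the weaker pair constraints. Delete the right blocks of the filler variable, together with the parts that become empty. The left filler blocks remain, unpaired. Keep $h^*$ as in (14), and put $w^*=(1+2\delta)h^*$.

In the satisfiable case, start from the earlier layout. Keep all vertical coordinates, and keep the left blocks, which lie in $0\le x\le h^*$. A remaining shelf has sites in at most $2\delta P$ columns, since only edge lists contain its variable. By (15), the sites of the shelf in any one column have total width at most $(1+\delta)^2\Lambda$. After each shelf is pushed together, every right segment therefore fits in width $2\delta P(1+\delta)^2\Lambda$. A row has at most $|G|$ segments, so $F_R$ fits in width $2\delta h^*$.

This gives a layout within $w^*\times h^*$. Paired blocks still have the same variant and the same vertical position, so each pair is symmetric about an axis of its own. The left filler blocks cover at least a fraction $(1-2\delta)^2/\big((1+2\delta)(1+\delta)^4\big)$ of the outline.

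In the unsatisfiable case, the derivation of (10) still applies to the edge lists, now with $w_L\le w$. Thus (16) holds with an additional factor $1+2\delta$. The rest of the proof uses only edge lists, and a sufficiently small $\delta$ gives the claim.

For (iii), merge the two blocks of each site into one. Impose the constraints of $F_L$ and those of $F_R$, reading the horizontal orders of $F_R$ from left to right. The left half of the layout in Theorem 4(a) satisfies all these constraints, and (10) holds with $w_L\le w$. The proof of Theorem 5 then applies with $w^*=h^*$. □

## 5. Quantitative examples

For the continuous device models of [5], the height is a convex, non-increasing function of the width [5, Theorem 1]. Their shape regions are convex, so $\kappa=1$. In contrast, a finite type with at least two non-dominated variants has a staircase as its shape region, so $\kappa>1$. For devices of constant area, the threshold has a closed form.

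**Theorem 8.** *Suppose that every type is finite and that the variants of each type have equal areas. Order each type by width, and let $\rho>1$ be the largest ratio between the widths of two consecutive variants of a type. Then*

$$\kappa=\Big(\frac{2\rho}{1+\rho}\Big)^2.\tag{17}$$

**Proof.** Types with one variant satisfy (3) for all $\alpha,\beta\ge1$ and may be ignored. The variants of any other type lie on a hyperbola. Hence every point of their convex hull lies above a point of a line segment joining two consecutive variants.

Condition (3) is unchanged when the coordinate axes are rescaled. The two variants may thus be taken as $(1,\tau)$ and $(\tau,1)$, with $1<\tau\le\rho$. A point between them satisfies $p+q=1+\tau$ and $p,q\ge1$. If $p\ge q$, then

$$(\tau,1)\le\frac{2\tau}{1+\tau}\,(p,q),$$

and the case $q\ge p$ is symmetric. Therefore $\alpha=\beta=2\rho/(1+\rho)$ is admissible.

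Conversely, let $(\alpha,\beta)$ be admissible. If $\alpha/\beta$ or $\beta/\alpha$ exceeds $\rho$, then $\alpha\beta>\rho\ge4\rho^2/(1+\rho)^2$. Otherwise, take consecutive variants with $\tau=\rho$. The line segment between them contains a point with

$$\alpha p=\beta q=\frac{\alpha\beta(1+\rho)}{\alpha+\beta}.$$

No variant of this type has both dimensions below $\rho$, so (3) forces this value to be at least $\rho$. It follows that

$$\sqrt{\alpha\beta}\ge\frac{2\alpha\beta}{\alpha+\beta}\ge\frac{2\rho}{1+\rho}.\qquad\square$$

Some values are listed in Table 1. Each library has only one type, so the lower bound holds even when all blocks are copies of the same device. The transistor is idealized: with $m$ fingers, its width is proportional to $m$ and its height to $1/m$.

**Table 1.** Approximation thresholds for the minimum area.

| Device | $\rho$ | $\kappa$ |
|---|---|---|
| Idealized transistor, 10 to 20 fingers | $11/10$ | $484/441\approx1.10$ |
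| Idealized transistor, 2 to 20 fingers | $3/2$ | $36/25=1.44$ |
| Rotatable $1\times2$ block | $2$ | $16/9\approx1.78$ |
| Rotatable $1\times3$ block | $3$ | $9/4=2.25$ |

For a rotatable $1\times\rho$ block, (17) tends to $4$ as $\rho$ grows. Consequently, when finite rational variant lists are part of the input, every constant factor below $4$ is NP-hard to achieve. By Theorems 1 and 2, every constant factor above $4$ is achieved in polynomial time.

## 6. Conclusion

For every fixed library, the approximation threshold of variant selection with symmetry or matching constraints equals the convexity defect of the library. Rounding the convex formulation comes arbitrarily close to this threshold on every floorplan. Unless P = NP, no polynomial-time method has a better constant guarantee, even on slicing floorplans. The convex approach of [4,5] is therefore optimal in the worst case when the convex hulls of the variants are used as device models. The guarantee can be improved by adding intermediate variants, and (17) quantifies the gain for devices of constant area.

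The lower bounds use pairs that do not follow the slicing hierarchy, or blocks that are constrained in both directions. They do not apply to a floorplan that is the mirror image of itself about a single axis, or to an ordinary sequence pair without analog constraints.
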